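# Recursive Quadratic Programming without Constraint Qualifications: A Sharp Uniform Local Rate under Second-Order Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local estimates for recursive quadratic programming are known to be independent of the penalty parameter, but they depend on the conditioning of the constraints. In this paper that dependence is removed as well. It is assumed only that second derivatives are Lipschitz continuous and that the augmented Lagrangian grows quadratically for some multiplier. The constraint set is arbitrary, and the Jacobian need not have closed range. A method is defined that uses bounds on the smoothness and growth constants and approximate global solutions of its subproblems. In Hilbert spaces, it converges locally and the fourth powers of its error ratios are summable. So, convergence is Q-superlinear, and the error after $k$ iterations is at most $k^{-k/4}$ times the initial radius. A second method, with nonconvex subproblems, needs only a bound on the multiplier. Conversely, if the dimension is unrestricted, no deterministic method based on first derivatives and Lagrangian Hessians can improve the exponent $1/4$. The optimal exponent is also found for constraints with values in $L^p$. In $L^1$, $L^\infty$ and $C[0,1]$, such methods can guarantee only linear convergence.

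**Key Words.** Recursive quadratic programming, degenerate constraints, superlinear convergence, lower complexity bounds.

## 1 Introduction

*Recursive Quadratic Programming* (RQP) methods (Ref. [1]) minimize $f(x)$ subject to $h(x)=0$ by means of linear systems of the form

$$\begin{pmatrix} B & h'(x)^T\\ h'(x) & -\mu I\end{pmatrix}\begin{pmatrix}s\\ y\end{pmatrix}=-\begin{pmatrix}\nabla_x L(x,\lambda)\\ h(x)\end{pmatrix}. \tag{1}$$

Here $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, $B$ is a Hessian of $L$, and $\mu>0$ is the penalty parameter. Martínez and Santos (Ref. [2]) proved that the convergence region and the superlinear speed of this iteration are uniform in $\mu$. They also conjectured that it could support penalty methods with large reductions of $\mu$ and a fixed number of inner steps.

One reason for using (1) is that it tolerates a rank-deficient Jacobian. However, the constants of Ref. [2] involve the inverse of the Lagrange matrix at the solution, and they blow up as rank deficiency is approached. It is natural to ask how fast a Newton-like method can be if its estimates must also be uniform with respect to the constraints.

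Degenerate problems have been studied mainly through stabilized sequential quadratic programming (SQP), which is based on the same system (Wright, Ref. [3]; Hager, Ref. [4]). For finite-dimensional nonlinear programs, Fernández and Solodov (Ref. [5]) obtained primal–dual quadratic convergence under the second-order sufficient condition alone. Wu, Wang and Hu (Ref. [6]) obtained primal quadratic convergence for a corrected method. Hang and Sarabi (Ref. [7]) treated convex piecewise linear-quadratic outer functions and raised the question of nonpolyhedral problems. In Hilbert spaces, Uihlein and Wollner (Ref. [8]) assume that the Jacobian is a Fredholm operator. In Banach spaces, Yamakawa (Ref. [9]) assumes the strict Robinson condition and leaves its removal open. All these results rest on an error bound for the multipliers, and their estimates depend on its constant.

In this paper no such bound is used. The problem considered is

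$$\text{Minimize } f(x)+\theta(h(x)), \tag{2}$$

where $X$ and $Y$ are real Banach spaces, $f:X\to\mathbb R$ and $h:X\to Y$ are smooth, and $\theta:Y\to\mathbb R\cup\{+\infty\}$ is arbitrary. Indicator functions give equality, inequality, semidefinite and complementarity constraints. A quadratic $\theta$ gives the penalized problem of Ref. [2].

The hypotheses are Lipschitz continuity of second derivatives and quadratic growth of the augmented Lagrangian at a pair $(x^*,y^*)$. The proposed method uses the constants in these hypotheses and starts near that pair. Each iteration requires one Jacobian, one Lagrangian Hessian and approximate global solutions of two subproblems. If $Y$ is a Hilbert space, the errors $e_k=\|x^k-x^*\|$ satisfy

$$\sum_{k\ge1}\Big(\frac{e_{k+1}}{e_k}\Big)^4\le 2\qquad\text{and}\qquad e_k\le\Delta_0\,k^{-k/4}, \tag{3}$$

where $\Delta_0$ is the initial radius. The convergence region depends only on the constants in the hypotheses.

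The exponents in (3) are optimal among deterministic methods that use first derivatives and Lagrangian Hessians, when the dimension is unrestricted. In that class, the worst-case number of iterations needed for accuracy $\varepsilon$ is

$$(4+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

For $Y=L^p(0,1)$, $1<p<\infty$, the number 4 becomes $2\max\{2,p/(p-1)\}$.

The mechanism is the following. The linearized constraints are enforced only up to the linearization error, so that $x^*$ is feasible for the subproblem. A step can then be slow only if the multiplier error has a large component along the constraint residual. This is a linear inequality for $y^*$, which is used as a cut. The geometry of the dual space limits the total depth of the cuts, and hence the total slowness of the steps.

Several ingredients are classical. Relaxed linearized constraints appear in Celis, Dennis and Tapia (Ref. [10]). Comparing a subproblem value with its value at the exact solution is standard for regularized Gauss–Newton methods (see Ref. [11]). Step lengths serve as error estimates in Ref. [12], and the projection of a fixed point on successive cuts goes back to Haugazeau (see Ref. [13]). The lower bound uses a resisting oracle (Ref. [14]). Rates of the form $(C/k)^{k/2}$ are known for quasi-Newton methods (Ref. [15]), where they come from the Hessian approximation. Here the Hessians are exact.

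In Section 2 the assumptions and the basic estimates are given. In Section 3 the bounds (3) are proved, and in Section 4 the need for a good initial multiplier is removed. Section 5 contains the lower bounds. In Section 6 the method is related to (1) and to the large-step conjecture. Limitations are discussed in Section 7.

## 2 The Augmented Quadratic Model

Multipliers belong to the dual space $Y^*$. The derivatives of $L$ with respect to $x$ are denoted by $L'$ and $L''$, and $|\cdot|_q$ is the $\ell^q$ norm of a real sequence.

**Main Assumptions.** There exist $x^*\in X$, $y^*\in Y^*$, $K\ge1$ and $c,r\in(0,1]$ such that, with $z^*=h(x^*)$, the value $F^*=f(x^*)+\theta(z^*)$ is finite and the following conditions hold.

(A1) On the ball $\|x-x^*\|\le r$, the functions $f$ and $h$ are of class $C^2$, $\|h''(x)\|\le K$, and both $h''$ and $L''(\cdot,y^*)$ are Lipschitz continuous with constant $K$.

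(A2) If $\|x-x^*\|\le r$, $z\in Y$ and $u=h(x)-z$ satisfies $\|u\|\le r$, then

$$f(x)+\theta(z)+\langle y^*,u\rangle+K\|u\|^2\ \ge\ F^*+c\|x-x^*\|^2. \tag{4}$$

The next two theorems show that (A2) follows from the usual second-order conditions. Results of this kind are well known (see Ref. [16]), and proofs are included for completeness. Both use the identity

$$f(x)+\theta(z)+\langle y^*,u\rangle-F^*=[L(x,y^*)-L(x^*,y^*)]+D(z), \tag{5}$$

where $D(z)=\theta(z)-\theta(z^*)-\langle y^*,z-z^*\rangle$. The second subderivative of $\theta$ is

$$d^2\theta(w)=\liminf_{t\downarrow0,\ w'\to w}\ 2D(z^*+tw')/t^2 .$$

**Theorem 2.1.** Let $X$ and $Y$ be finite-dimensional, let $\theta(z^*)$ be finite, and let $f''$ and $h''$ be Lipschitz continuous near $x^*$. Assume that $L'(x^*,y^*)=0$, that $d^2\theta$ never takes the value $-\infty$, and that

$$L''(x^*,y^*)[d,d]+d^2\theta(h'(x^*)d)>0\quad\text{for all } d\ne0. \tag{6}$$

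Then the Main Assumptions hold.

**Proof.** Condition (A1) holds with $K=j$ and $r=1/j$ for all large $j$. Suppose that (A2) fails for $K=j$ and $c=r=1/j$, at points $x_j,z_j,u_j$, for all these $j$. Then $t_j=\|x_j-x^*\|+\|u_j\|$ is positive and tends to zero. Along a subsequence,

$$(x_j-x^*)/t_j\to d,\qquad u_j/t_j\to w,\qquad (z_j-z^*)/t_j\to h'(x^*)d-w,$$

with $\|d\|+\|w\|=1$. By (5),

$$L''(x^*,y^*)[d,d]+o(1)+2D(z_j)/t_j^2+2j\|u_j/t_j\|^2<2/j .$$

The term $2D(z_j)/t_j^2$ is bounded below, so $w=0$. Passing to the lower limit contradicts (6). □

If $\theta$ is convex and $y^*\in\partial\theta(z^*)$, then $d^2\theta\ge0$. For equality and inequality constraints, (6) is the classical positivity of $L''$ on the critical cone.

**Theorem 2.2.** Let $X$ and $Y$ be Hilbert spaces and let $\lambda\in Y$. Define $\theta(z)=\langle\lambda,z\rangle+\|z\|^2/(2\mu)$ if $\mu>0$, and let $\theta$ be the indicator of $\{0\}$ if $\mu=0$. Assume (A1), $L'(x^*,y^*)=0$, $h(x^*)=\mu(y^*-\lambda)$ and, for some $\rho>0$ with $3\rho\mu\le1$,

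$$L''(x^*,y^*)[d,d]+\rho\|h'(x^*)d\|^2\ge4c\|d\|^2\quad\text{for all } d.$$

Then the Main Assumptions hold with constants that depend only on $K,c,r$ and $\rho$.

**Proof.** We have $D(z)\ge\frac32\rho\|z-z^*\|^2$ and, for $d=x-x^*$,

$$\|h'(x^*)d\|^2\le3\big(\|z-z^*\|^2+\|u\|^2+K^2\|d\|^4/4\big).$$

So, the sum of (5) and $\frac32\rho\|u\|^2$ is at least $2c\|d\|^2-K\|d\|^3/6-3\rho K^2\|d\|^4/8$. It suffices to reduce $r$ and to replace $K$ by $\max\{K,3\rho/2\}$. □

The Main Assumptions are in force from now on. Given $x\in X$, $\lambda\in Y^*$, a bounded bilinear form $B$ and $\Delta>0$, let us associate to each $(s,z)\in X\times Y$ the residuals

$$v=h(x)+h'(x)s-z,\qquad u=h(x+s)-z .$$

The *model built from* $(x,\lambda,B,\Delta)$ consists of the function and the set

$$Q(s,z)=f(x)+f'(x)s+\tfrac12B[s,s]+\theta(z)+\langle\lambda,v\rangle+\frac{\|v\|^2}{2\Delta},$$

$$S=\{(s,z)\mid \|s\|\le\Delta,\ \|v\|\le K\Delta^2\}.$$

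Let us write $s^*=x^*-x$, and let $v^*$ be the residual $v$ of $(s^*,z^*)$.

**Theorem 2.3.** Assume that $e=\|x-x^*\|\le\Delta\le\min\{r/2,1/(4K)\}$ and $\|\lambda-y^*\|\le2R$. Define $M=K^2\max\{1,R\}$ and $\beta=\|B-L''(x,\lambda)\|$. Then $(s^*,z^*)\in S$ and, for all $(s,z)\in S$,

$$\|v^*\|\le Ke^2/2,\qquad \|u-v\|\le K\|s\|^2/2, \tag{7}$$

$$c\|s-s^*\|^2\le Q(s,z)-Q(s^*,z^*)+\langle y^*-\lambda,u\rangle+\frac\beta2(\|s\|^2+e^2)+M(\|s\|^3+e^3). \tag{8}$$

In particular, $Q$ is bounded below on $S$.

**Proof.** Since $2\Delta\le r$, both $x$ and $x+s$ lie in the ball of (A1). Taylor's formula gives (7), and hence $(s^*,z^*)\in S$.

The form $L''(\cdot,\lambda)$ has Lipschitz constant $K(1+2R)\le3M$. Therefore,

$$Q(s,z)=f(x+s)+\theta(z)+\langle\lambda,u\rangle+\frac{\|v\|^2}{2\Delta}+E(s),\qquad |E(s)|\le\frac\beta2\|s\|^2+\frac M2\|s\|^3 .$$

At $(s^*,z^*)$ we have $u=0$ and $\|v^*\|^2/(2\Delta)\le K^2e^3/8$. So,

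$$Q(s^*,z^*)\le F^*+\beta e^2/2+Me^3 .$$

For $(s,z)\in S$ we have $\|u\|\le\frac32K\Delta^2\le r$ and

$$K\|u\|^2\le2K\|v\|^2+\frac{K^3\|s\|^4}2\le\frac{\|v\|^2}{2\Delta}+\frac M2\|s\|^3 .$$

Thus, (4) at the point $x+s$ yields

$$Q(s,z)\ge F^*+c\|s-s^*\|^2-\langle y^*-\lambda,u\rangle-\beta\|s\|^2/2-M\|s\|^3 .$$

Subtracting the two estimates of $Q$, we obtain (8). □

The geometry of $Y$ enters through one inequality. A pair $(q,\kappa)$ with $\kappa\ge1$ is called *admissible* if $q=\infty$, or if $2\le q<\infty$ and

$$\Big\|\frac{a+b}2\Big\|^q+\Big\|\frac{a-b}{2\kappa}\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2\quad\text{for all } a,b\in Y^*. \tag{9}$$

The pair $(\infty,1)$ is admissible for every $Y$, and $(2,1)$ is admissible for Hilbert spaces. For $Y=L^p$, $1<p<\infty$, the inequalities of Clarkson and of Ball, Carlen and Lieb (Ref. [17]) state that (9) holds with

$$q=\max\{2,p/(p-1)\},\qquad \kappa=\max\{1,\sqrt{p-1}\}. \tag{10}$$

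**Theorem 2.4.** Let $(q,\kappa)$ be admissible and $\|\lambda^0-y^*\|\le R$. Let $Y^*=C_0\supseteq C_1\supseteq\cdots$ be weak* closed convex sets that contain $y^*$. Then each $C_k$ has a point $\lambda^k$ nearest to $\lambda^0$. For any such points, $\|\lambda^k-y^*\|\le2R$, and the numbers $d_k=\|\lambda^{k+1}-\lambda^k\|$ satisfy $|(d_k)|_q\le2\kappa R$.

**Proof.** Nearest points exist by weak* compactness of balls. Since $y^*\in C_k$, we have $\|\lambda^k-\lambda^0\|\le R$. This gives the first bound and the case $q=\infty$.

For $q<\infty$, put $a=\lambda^k-\lambda^0$ and $b=\lambda^{k+1}-\lambda^0$. The midpoint of $\lambda^k$ and $\lambda^{k+1}$ belongs to $C_k$, so $\|a\|\le\|(a+b)/2\|$. By (9), $(d_k/2\kappa)^q\le(\|b\|^q-\|a\|^q)/2$, and the sum over $k$ telescopes. □

## 3 Uniform Superlinear Convergence

**Algorithm 3.1.** Let $x^0$, $\lambda^0$ and $\Delta_0>0$ be given. Set $\tau=c/(100K)$ and $C_0=Y^*$. For $k=0,1,2,\dots$, perform the following steps.

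*Step 1 (new point).* Set $B_k=L''(x^k,\lambda^k)$ and build the model from $(x^k,\lambda^k,B_k,\Delta_k)$. Find $(s^k,z^k)\in S$ such that

$$Q(s^k,z^k)\le\inf_S Q+K^2\Delta_k^3 .$$

Set $x^{k+1}=x^k+s^k$ and $u^k=h(x^{k+1})-z^k$.

*Step 2 (error estimate).* Build the model from $(x^{k+1},\lambda^k,B_k,\Delta_k)$ and define $\Phi=Q+\tau\|v\|$. Find $(\hat s,\hat z)\in S$ such that

$$\Phi(\hat s,\hat z)\le\inf_S\Phi+c\|\hat s\|^2/200 .$$

Set $\Delta_{k+1}=2\|\hat s\|$. If $\Delta_{k+1}=0$, stop.

*Step 3 (multiplier).* Let $\lambda^{k+1}$ be a point nearest to $\lambda^0$ in

$$C_{k+1}=\{y\in C_k\mid\langle y-\lambda^k,u^k\rangle\ge c\Delta_{k+1}^2/9-3K^2\Delta_k^3\}.$$

If an algorithm stops, the statements below refer to the iterates that it generates.

**Theorem 3.1.** Let the Main Assumptions hold and let $(q,\kappa)$ be admissible. Assume that

$$e_0\le\frac23\Delta_0,\qquad \Delta_0\le\min\Big\{\frac r2,\frac c{400K^2}\Big\},\qquad \|\lambda^0-y^*\|\le R\le\frac c{200K}, \tag{11}$$

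and define $\Gamma=27K(\kappa R+2K\Delta_0)/c$. Then Algorithm 3.1 is well defined, it can stop only at $x^*$, and:

(i) $\Delta_k/3\le e_k\le2\Delta_k/3$ and $\Delta_k\le\Delta_{k-1}/2$ for all $k\ge1$.

(ii) $e_k\le\frac23\Delta_k\le\frac23\Delta_0\,(\Gamma/k^{1/q})^{k/2}$ for all $k\ge1$.

(iii) If $q<\infty$, then $\sum_{k\ge1}(e_{k+1}/e_k)^{2q}\le(4\Gamma)^q$. So, the convergence is finite or Q-superlinear.

**Proof.** Assume inductively that $e_k\le2\Delta_k/3$, $0<\Delta_k\le2^{-k}\Delta_0$ and $y^*\in C_k$. By Theorem 2.4, $\|\lambda^k-y^*\|\le2R\le\tau$. So, Theorem 2.3 applies with $M=K^2$.

In Step 1 the infimum is finite and the tolerance is positive, so the step exists. By (7), $\|u^k\|\le\frac32K\Delta_k^2$. By (8) with $\beta=0$,

$$c\,e_{k+1}^2\le\langle y^*-\lambda^k,u^k\rangle+3K^2\Delta_k^3. \tag{12}$$

The right-hand side is at most $(\frac32\tau K+3K^2\Delta_k)\Delta_k^2\le\frac9{400}c\Delta_k^2$. Hence $e_{k+1}\le\Delta_k/6$.

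In Step 2, write $e=e_{k+1}$ and $s^*=x^*-x^{k+1}$. Now $\beta\le2K\Delta_k$. By (7),

$$\langle y^*-\lambda^k,u\rangle\le\tau\|v\|+\tau K\|s\|^2/2,\qquad \tau\|v^*\|\le\tau Ke^2/2 .$$

Since $\tau K/2+2K^2\Delta_k\le c/100$, inequality (8) gives, for all $(s,z)\in S$,

$$c\|s-s^*\|^2\le\Phi(s,z)-\Phi(s^*,z^*)+\frac c{100}(\|s\|^2+e^2). \tag{13}$$

If $(s^*,z^*)$ minimizes $\Phi$, it is acceptable in Step 2. Otherwise, $-\infty<\inf_S\Phi<\Phi(s^*,z^*)$. By (13), the lower limit of $\Phi(s,z)$ as $s\to0$ in $S$ is at least $\Phi(s^*,z^*)$. So, a minimizing sequence eventually stays away from $s=0$, and its late terms are acceptable. Thus, Step 2 is well defined.

For any acceptable pair, (13) and $\|\hat s\|\le\|\hat s-s^*\|+e$ imply

$$\|\hat s-s^*\|^2\le\frac3{200}(\|\hat s\|^2+e^2)\le\frac3{200}\big(2\|\hat s-s^*\|^2+3e^2\big).$$

Hence $\|\hat s-s^*\|\le e/4$, and

$$\tfrac32e_{k+1}\le\Delta_{k+1}\le3e_{k+1}\le\Delta_k/2. \tag{14}$$

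In particular, the algorithm stops exactly when $x^{k+1}=x^*$. By (12) and (14), $y^*\in C_{k+1}$. This completes the induction and proves (i). If the algorithm stops, let $\lambda^{k+1}$ still be defined by Step 3 for the rest of the proof.

Since $\lambda^{k+1}\in C_{k+1}$,

$$c\Delta_{k+1}^2/9\le\tfrac32Kd_k\Delta_k^2+3K^2\Delta_k^3 .$$

Writing $t_k=\Delta_{k+1}/\Delta_k$, we obtain

$$t_k^2\le\frac{27K}c\Big(\frac{d_k}2+K\Delta_k\Big). \tag{15}$$

Theorem 2.4 and $\sum_k\Delta_k\le2\Delta_0$ now give $|(t_k^2)|_q\le\Gamma$. By the arithmetic–geometric mean inequality, or directly if $q=\infty$,

$$\prod_{j<k}t_j^2\le(\Gamma/k^{1/q})^k,$$

which proves (ii). Finally, (i) gives $e_{k+1}/e_k\le2t_k$ for $k\ge1$, and (iii) follows. □

**Remarks.** If $Y$ is a Hilbert space, then $\Gamma\le0.27$, which proves (3). In that case the old cuts need not be stored. In Step 3, $C_k$ may be replaced by the half-space $\{y\mid\langle y-\lambda^k,\lambda^0-\lambda^k\rangle\le0\}$. This set contains $y^*$, and $\lambda^k$ is its point nearest to $\lambda^0$, which is all that the proof of Theorem 2.4 uses.

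By Theorem 2.1, the result covers nonlinear semidefinite programs under the second-order sufficient condition (6), with no constraint qualification or strict complementarity. By Theorem 2.2, it covers the penalized problems of Ref. [2], uniformly in $\mu$ and with no rank condition.

Theorem 2.2 also applies to ill-posed equations $h(x)=0$ with exact data and $f(x)=\frac12\|x-\bar x\|^2$. Apart from smoothness, its hypotheses then follow from the classical source condition: $\bar x-x^*=h'(x^*)^Ty^*$ with $\|y^*\|\,\|h''(x^*)\|<1$.

## 4 Arbitrary Initial Multipliers

The last condition in (11) asks for a good multiplier estimate, as the local theory of stabilized SQP does. It can be replaced by a mere bound, at the price of one nonconvex constraint in the subproblem.

**Algorithm 4.1.** Let $x^0$, $\lambda^0$, $\delta>0$ and $R\ge1$ be given. Set $M=K^2R$, $A=(8KR/c)^{1/2}$, $\Delta_0=2\delta$ and $C_0=C_1=Y^*$. For $k=0,1,2,\dots$, perform the following steps.

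*Step 1.* Build the model from $(x^k,\lambda^k,L''(x^k,\lambda^k),\Delta_k)$ and define

$$T=\{(s,z)\mid\|s\|\le\Delta_k,\ \|v\|\le K\|s\|^2,\ \|x^k+s-x^0\|\le\delta\}.$$

Find $(s^k,z^k)\in T$ such that $Q(s^k,z^k)\le\inf_TQ+M\|s^k\|^3$. Set $x^{k+1}=x^k+s^k$, $\sigma_k=\|s^k\|$ and $\Delta_{k+1}=\min\{2\delta,A\sigma_k\}$. If $\sigma_k=0$, stop.

*Step 2.* Define $u^k=h(x^{k+1})-z^k$ and $g_k(y)=\langle y-\lambda^k,u^k\rangle+6M\sigma_k^3$. If $k\ge1$, set

$$C_{k+1}=\{y\in C_k\mid g_{k-1}(y)+g_k(y)\ge c\sigma_k^2/4\}.$$

Let $\lambda^{k+1}$ be a point of $C_{k+1}$ nearest to $\lambda^0$.

**Theorem 4.1.** Let the Main Assumptions hold and let $(q,\kappa)$ be admissible, with $q<\infty$. Assume that

$$\|\lambda^0-y^*\|\le R,\qquad e_0\le\delta\le\min\{r/4,\ c/(400M)\}.$$

Then Algorithm 4.1 is well defined and can stop only at $x^*$. There exists $\Gamma'$, depending only on $q$, $\kappa$ and $KR/c$, such that

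$$e_{k+1}\le2A\delta\,(\Gamma'/k^{1/q})^{k/2}\quad\text{for all } k\ge1. \tag{16}$$

If the algorithm does not stop, then $\sum_{k\ge k_0}(e_{k+1}/e_k)^{2q}<\infty$ for some $k_0$.

**Proof.** The iterates and $x^*$ lie within distance $\delta$ of $x^0$, so $e_k\le2\delta$ and $\sigma_k\le2\delta$. Assume inductively that $e_k\le\Delta_k$ and $y^*\in C_k$. Then $\|\lambda^k-y^*\|\le2R$, Theorem 2.3 applies, and $(s^*,z^*)\in T\subseteq S$.

On $T$ we have $\|u\|\le\frac32K\|s\|^2$. By (8), the lower limit of $Q(s,z)-Q(s^*,z^*)$ as $s\to0$ in $T$ is at least $ce_k^2-Me_k^3\ge0$. So, an acceptable step exists, by the argument that follows (13). It satisfies

$$c\,e_{k+1}^2\le\langle y^*-\lambda^k,u^k\rangle+2M\sigma_k^3+Me_k^3 .$$

Since $e_k^3\le4\sigma_k^3+4e_{k+1}^3$ and $4Me_{k+1}\le c/2$, we obtain

$$c\,e_{k+1}^2/2\le g_k(y^*). \tag{17}$$

Moreover, for all $y$,

$$g_k(y)\le\big(\tfrac32K\|y-\lambda^k\|+6M\sigma_k\big)\sigma_k^2,\qquad 6M\sigma_k\le c/20. \tag{18}$$

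Thus $g_k(y^*)\le4KR\sigma_k^2$, so $e_{k+1}\le A\sigma_k$ and $e_{k+1}\le\Delta_{k+1}$. For $k\ge1$, the inequality $\sigma_k^2\le2e_k^2+2e_{k+1}^2$ and (17), used at $k-1$ and at $k$, show that $y^*\in C_{k+1}$. The induction is complete.

For $k\ge1$, put $t_k=\sigma_k/\sigma_{k-1}$, so that $t_k\le A$. Inserting $\lambda^{k+1}$ in the last cut and using (18), we get

$$t_k^2\le\eta_k+\frac{3\sigma_{k-1}}{40\,\delta},\qquad \eta_k=\frac{15K}{2c}\big(d_{k-1}+(1+A^2)d_k\big). \tag{19}$$

(At a final iteration $t_k=0$, and we take $\eta_k=0$.) By Theorem 2.4,

$$|(\eta_k)|_q\le G,\qquad\text{where } G=15\kappa(2+A^2)KR/c .$$

So, $\eta_k>1/10$ for at most $(10G)^q$ indices. For every other index, (19) gives $t_k\le1/2$. Therefore, $\{\sigma_k\}$ splits into at most $(10G)^q+1$ runs, each of sum at most $4\delta$. Using (19) again,

$$|(t_k^2)|_q\le\Gamma',\qquad\text{where } \Gamma'=G+(10G)^q+1 .$$

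Now (16) follows from $e_{k+1}\le A\sigma_0t_1\cdots t_k$ and the arithmetic–geometric mean inequality.

If the algorithm does not stop, then $x^k\to x^*$ and $t_k\to0$. For large $k$ we have $e_{k+1}\le\sum_{j>k}\sigma_j\le2\sigma_{k+1}$ and $e_k\ge\sigma_k-e_{k+1}\ge\sigma_k/2$. Hence $e_{k+1}/e_k\le4t_{k+1}$, which proves the last assertion. □

## 5 Worst-Case Example

In this section $\theta$ is the indicator of $\{0\}$, $f$ and $h$ are of class $C^2$, and $X$ is a separable infinite-dimensional Hilbert space.

A *method* is a deterministic rule that works in rounds $k=0,1,2,\dots$. In round $k$ it announces a point $x^k$ and a multiplier estimate $y^k$, and it receives $f,f',h,h'$ at $x^k$. Then it may request $L''(x,y)$ at finitely many adaptively chosen pairs $(x,y)$. Its other computations are unrestricted. Algorithms 3.1 and 4.1 are methods in this sense, once rules for selecting the subproblem solutions and the nearest points are fixed.

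Let $\ell^p(\ell^2)$ be the space of sequences $z=(z_0,z_1,\dots)$, with $z_j\in\ell^2$, for which the norm $|(\|z_j\|)|_p$ is finite. We identify $X$ with $\ell^2(\ell^2)$.

**Theorem 5.1.** Let $1\le p\le2$ and $1/p+1/q=1$. Assume that $Y$ contains an isometric copy of $\ell^p(\ell^2)$. Let $\delta>0$, $t_j\in(0,1/2]$ for $j\ge1$, and $R>4|(t_j^2)|_q$. Then, for every method, there exists a problem with $f(x)=\frac12\|x\|^2$ and $h$ quadratic such that:

(i) The Main Assumptions hold with $K=r=1$, $c=1/2$, $\|x^*\|\le\delta$ and $\|y^*\|\le R$.

(ii) $\|x^k-x^*\|\ge\frac\delta2\,t_1\cdots t_k$ and $\|y^k-y^*\|\ge2t_k^2$ for all $k\ge1$.

**Proof.** Replacing $t_j$ by $\max\{t_j,\varepsilon(3/4)^j\}$, with $\varepsilon>0$ small, preserves the hypotheses and strengthens (ii). So, assume that $t_j\ge\varepsilon(3/4)^j$. Define $a_0=\delta/2$ and, for $j\ge1$,

$$a_j=t_ja_{j-1},\qquad \gamma_j=\frac{a_{j-1}}{2t_j},\qquad b_j=\sum_{i\ge j}\ \prod_{l=j}^i2t_l^2 .$$

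Then $\gamma_j\le a_0(2/3)^j/\varepsilon$, $2t_j^2\le b_j\le4t_j^2$ and $b_j=2t_j^2(1+b_{j+1})$. Choose $b_0>0$ so small that $|(b_j)_{j\ge0}|_q\le R$, and put $\gamma_0=a_0(1+b_1)/b_0$. Thus,

$$\gamma_jb_j=a_j(1+b_{j+1})\quad\text{for all } j\ge0. \tag{20}$$

Given unit vectors $w_0,w_1,\dots$ in $\ell^2$, define

$$h_0(x)=\gamma_0(x_0-a_0w_0),\qquad h_j(x)=\gamma_jx_j-\tfrac12\langle w_{j-1},x_{j-1}\rangle^2\,w_j\quad(j\ge1). \tag{21}$$

The linear part is bounded from $X$ to $\ell^p(\ell^2)$, because $\sum_j\gamma_j<\infty$. The second derivative is constant, and

$$\|h''[d,d']\|\le\sum_j\|d_j\|\,\|d'_j\|\le\|d\|\,\|d'\| .$$

So, (A1) holds. The only feasible point is $x^*=(a_jw_j)_{j\ge0}$, and $\|x^*\|\le\delta$.

Define $\langle y^*,z\rangle=-\sum_jb_j\langle w_j,z_j\rangle$, and extend this functional to $Y$ with the same norm, which is at most $R$. Up to a constant,

$$L(x,y^*)=\sum_{j\ge0}\Big[\tfrac12\|x_j\|^2-\gamma_jb_j\langle w_j,x_j\rangle+\tfrac12b_{j+1}\langle w_j,x_j\rangle^2\Big].$$

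By (20), the gradient vanishes at $x^*$. The Hessian is at least the identity. So, (A2) holds with $c=1/2$, and (i) is proved for every choice of the $w_j$.

Let $h^{(k)}$ be obtained from (21) by deleting the quadratic terms of $h_j$ for $j>k$. It depends only on $w_0,\dots,w_k$. Let $\bar w_j\in Y$ be the sequence with $w_j$ in position $j$ and zeros elsewhere. Once $x^k$ and $y^k$ have been announced, choose the unit vector $w_k$ so that

$$\langle w_k,x^i_k\rangle=0\ \text{ for } i\le k,\qquad \langle y,\bar w_k\rangle=0\ \text{ for every } y \text{ named so far.} \tag{22}$$

Here $x^i_k$ is block $k$ of $x^i$, and the functionals named so far are $y^0,\dots,y^k$ and those of the earlier Hessian requests. These are finitely many linear conditions, so $w_k$ exists. Answer round $k$ using $h^{(k)}$.

These answers are correct for the final function $h$. In fact, $\langle w_j,x^k_j\rangle=0$ for all $j\ge k$, so the deleted terms and their first derivatives vanish at $x^k$. If $L''(x,y)$ is requested in round $k$, then $\langle y,\bar w_j\rangle=0$ for all $j>k$, so the deleted terms do not contribute to it.

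Finally, (22) gives

$$\|x^k-x^*\|\ge|\langle w_k,x^k_k-x^*_k\rangle|=a_k,\qquad \|y^k-y^*\|\ge|\langle y^k-y^*,\bar w_k\rangle|=b_k,$$

which proves (ii). □

Let $\mathcal E_N$ be the infimum, over all methods, of the supremum of $\|x^N-x^*\|$ over all equality constrained problems that satisfy (i) of Theorem 5.1.

**Theorem 5.2.** Let $0<3\delta\le R\le1/400$. Consider any of the following cases:

(a) $Y$ is an infinite-dimensional Hilbert space, and $(q,\kappa)=(2,1)$.

(b) $Y=L^p(0,1)$ with $1<p<\infty$, and $(q,\kappa)$ is given by (10).

(c) $Y$ is $L^1(0,1)$, $L^\infty(0,1)$ or $C[0,1]$, and $(q,\kappa)=(\infty,1)$.

Then, for all $N\ge1$,

$$\frac\delta2\Big(\frac{R}{5N^{1/q}}\Big)^{N/2}\le\ \mathcal E_N\ \le\ \delta\Big(\frac{108\,\kappa R}{N^{1/q}}\Big)^{N/2}. \tag{23}$$

**Proof.** For the upper bound, apply Theorem 3.1 with $x^0=0$, $\lambda^0=0$ and $\Delta_0=3\delta/2$. Then (11) holds and $\Gamma\le108\kappa R$.

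For $p<\infty$, independent standard Gaussian variables span a subspace of $L^p$ isometric to $\ell^2$. Placing such subspaces on disjoint intervals gives an isometric copy of $\ell^p(\ell^2)$. By the Banach–Mazur theorem, $C[0,1]$, and hence $L^\infty(0,1)$, contains every separable Banach space isometrically. So, Theorem 5.1 applies with the stated $q$ in every case. (For $p>2$, use $\ell^2(\ell^2)\cong\ell^2$.)

Take $t_j^2=R/(5N^{1/q})$ for $j\le N$, and take the remaining $t_j$ so small that $4|(t_j^2)|_q<R$. This gives the lower bound. □

**Remarks.** Taking logarithms in (23) gives the iteration count stated in Section 1.

The summability exponent $2q$ of Theorem 3.1 is also optimal in cases (a) and (b). Given $0<\alpha<\alpha'<2q$, take $t_j=\varepsilon j^{-1/\alpha'}$ with $\varepsilon$ small. For every method, Theorem 5.1 gives one problem on which $e_k\ge\frac\delta2\varepsilon^k(k!)^{-1/\alpha'}$ for all $k\ge1$. Summability of $(e_{k+1}/e_k)^\alpha$ would imply $e_{k+1}\le e_1(C/k)^{k/\alpha}$, a contradiction. In particular, no method has R-order greater than one on the whole class. In case (c), a constant sequence $t_j$ gives one problem on which the convergence is at best linear.

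With $t_j^2=\varepsilon/j$ in case (a), the distance from $y^k$ to $y^*$ is at least $2\varepsilon/k$. So, (3) has no analogue for the distance to the pair $(x^*,y^*)$.

Infinite dimension is not needed for a fixed $N$. If one Hessian is requested per round, (22) imposes at most $3k+2$ conditions on $w_k$. Keep only the blocks $j\le N$, give block $j$ dimension $3j+3$, and put $t_j=0$ for $j>N$ in the definition of the $b_j$. The lower bound in case (a) then holds with $3(N+1)(N+2)/2$ variables and as many constraints. The Jacobian of this problem is block triangular and invertible. So, even for regular problems, a faster guarantee must depend on further data, such as the conditioning of the Jacobian or the dimension.

## 6 The Large-Step Penalty Approach

For equality constraints, Algorithm 3.1 is an RQP method in the original sense.

**Theorem 6.1.** Let $X$ and $Y$ be Hilbert spaces, let $\theta$ be the indicator of $\{0\}$, and assume the hypotheses of Theorem 3.1. Then both subproblems of Algorithm 3.1 are strongly convex in $s$. The exact solution of Step 1 solves (1) with $x=x^k$, $\lambda=\lambda^k$, $B=B_k$ and a parameter $\mu_k\in(0,\Delta_k]$. Moreover, either $\mu_k=\Delta_k$ or $\|h(x^k)+h'(x^k)s^k\|=K\Delta_k^2$.

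**Proof.** By (A2), $x^*$ is a local minimizer of $L(x,y^*)+K\|h(x)\|^2-c\|x-x^*\|^2$. Hence,

$$L''(x^*,y^*)[d,d]+2K\|h'(x^*)d\|^2\ge2c\|d\|^2 .$$

Let $J$ be $h'(x^k)$ or $h'(x^{k+1})$. Then $\|J-h'(x^*)\|\le K\Delta_k$ and

$$\|B_k-L''(x^*,y^*)\|\le K(\tau+\Delta_k)\le c/80. \tag{24}$$

Since $1/\Delta_k\ge4K$,

$$B_k[d,d]+\|Jd\|^2/\Delta_k\ge(2c-c/80-4K^3\Delta_k^2)\|d\|^2\ge c\|d\|^2 .$$

This proves strong convexity.

In Step 1, $\|s^k\|\le e_k+e_{k+1}<\Delta_k$, so the bound on $s$ is inactive. By (7), $s^*$ is strictly feasible. Therefore, there exists $\nu\ge0$, which vanishes unless $\|v\|=K\Delta_k^2$, such that

$$\nabla_xL(x^k,\lambda^k)+B_ks^k+(1/\Delta_k+\nu)\,h'(x^k)^Tv=0 .$$

Defining $\mu_k=(1/\Delta_k+\nu)^{-1}$ and $y=v/\mu_k$, we obtain (1). □

So, exactly one inner step (1) is taken for each accepted penalty parameter, and $\mu_k\le\Delta_0k^{-k/4}$. The geometric means of the reductions $\mu_j/\mu_{j+1}$ tend to infinity. Finding $\mu_k$ and $\Delta_{k+1}$ requires additional linear algebra, but no additional derivatives. This is a large-step method of the kind conjectured in Ref. [2], with multiplier updates. Under regularity assumptions, rapid reduction of the penalty parameter was justified by Gould (Ref. [18]) and by Armand, Benoist, Omheni and Pateloup (Ref. [19]). Here no rank or closed range condition is needed.

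## 7 Final Remarks

Without an error bound for the multipliers, quadratic convergence cannot be guaranteed by any method of Section 5. In Hilbert spaces superlinear convergence survives, with uniform constants. Theorem 5.2 shows that the optimal exponent depends on the norm in which the constraints are smooth and the multiplier is bounded.

The results have the following limitations.

- The algorithms use valid values of $K$ and $c$ and an initial bound on the error. No numerical experiments have been made.
- The subproblems must be solved to approximate global optimality. Those of Algorithm 3.1 are convex in the case of Theorem 6.1. By (24), they are also convex when $\theta$ is convex and $L''(x^*,y^*)[d,d]\ge c\|d\|^2$ for all $d$. In other cases they may be hard, and it has not been shown that stationary points suffice.
- The vectors $\lambda^k$ are auxiliary. It is not claimed that they converge to a Lagrange multiplier.
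- Optimality refers to the worst case. On a fixed finite-dimensional nonlinear program, stabilized SQP has a better asymptotic guarantee.
- The lower bounds do not cover randomized methods, or methods that receive the whole tensor $h''$, such as that of Ref. [20]. For the quadratic example (21), a full second-order model of the constraints is the constraint function itself.
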